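# Generic Exploration by Dueling Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the parametric decision problem of Urvoy et al. (2013), in which a known function $f$ must be evaluated at a vector of $N$ unknown means. Their SAVAGE algorithm needs about $H\log(N/\delta)$ samples, with $H=\sum_i r_i^{-2}$, provided that $f$ ignores each parameter $i$ within distance $r_i$ of the truth. We show that the decision can be found without any such independence. It suffices that $f$ be constant on the box of half-widths $r_i$, and the optimal worst-case budget is then $\Theta(H(\sqrt N+\log(1/\delta)))$. To stop with a PAC guarantee, independence is needed only for the indicator of the correct decision. The resulting theorem contains the SAVAGE bound, and can improve on it by a factor $\sqrt N$ at constant confidence and by a factor $N$ at high confidence.

## 1. Introduction

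In pure exploration, a learner samples noisy sources until it can answer a question about their means. Most algorithms are built for one question, such as the index of the best arm. A *generic* algorithm receives the question as an input and must work out which sources deserve its samples.

### 1.1. Sensitivity analysis

The SAVAGE algorithm of Urvoy et al. (2013) drops a parameter once the decision no longer depends on it inside a confidence box. Its cost is governed by one independence radius per parameter. Huang et al. (2018) use related radii for separable rewards. These radii account for every nearby decision frontier, including the frontiers between two wrong decisions.

Later generic results mostly concern the *expected* stopping time. They involve the characteristic time $T^*$ (Garivier & Kaufmann, 2016), which is $\mathcal O(H)$ and may be much smaller. For Gaussian sources, Chen et al. (2017) obtain $\mathcal O(T^*(\log(1/\delta)+N^3+N\log(1/\Delta)))$, where $\Delta$ is the Euclidean distance to the frontier. They also show that a term $NT^*$ is unavoidable. Degenne et al. (2019) and Poiani et al. (2025) give finite-confidence bounds with the exact leading constant, and Degenne & Serré (2026) determine that constant in general models. For the best-arm problem, Aronow et al. (2026) resolve the gap-entropy conjecture.

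The SAVAGE guarantee is of another kind: its time bound holds with probability $1-\delta$. A bound of order $T^*\log(1/\delta)$ is then impossible in general (Property 2). It is this high-probability guarantee that we improve. Our bounds and the generic bounds in expectation do not imply each other.

### 1.2. Certificates

A box on which the decision is constant is a *certificate*. Two certificates for different decisions must disagree on a coordinate that both constrain. For noiseless bits, this classical observation shows that certificates of size $k$ yield a decision tree of depth $\min\{k^2,N\}\leqslant k\sqrt N$ (Blum & Impagliazzo, 1987; see Buhrman & de Wolf, 2002). Charikar et al. (2002) compare adaptive strategies with the cheapest certificate when the bits have prices.

### 1.3. Toward exploration without independence

We carry the certificate argument over to noisy real parameters with unequal and unknown precisions. No logarithmic factor is lost, and $\sqrt N$ is added to $\log(1/\delta)$ instead of multiplying it.

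The new step is to let the certificates duel one another and to sample according to a *maximal lottery* of this tournament. Maximal lotteries come from social choice (Fishburn, 1984), and Dudík et al. (2015) brought them to dueling bandits. We also borrow the scheme of guessing and then verifying from Karnin (2016) and Chen et al. (2017). The distinction between finding an answer and certifying it is emphasized by Katz-Samuels & Jamieson (2020).

## 2. Main Problem Statement

The environment is a vector $\boldsymbol\mu\in[0,1]^N$. Each sample of parameter $i$ is a fresh draw from a fixed law on $[0,1]$ with mean $\mu_i$. Given a non-constant function $f:[0,1]^N\to\mathcal D$, we look for $f(\boldsymbol\mu)$. Throughout, $\delta\leqslant1/8$, square brackets denote indicators, and hidden constants are universal.

A function defined only on a feasible set $\mathcal F$ may be extended to the cube in any way, and our hypotheses then refer to the extension. We compare with SAVAGE on the full cube. Its analysis moves points along the axes and does not cover every $\mathcal F$: on two opposite corners, for example, independence is vacuous.

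**Definition 1.** *An algorithm is* $(0,\delta)$-PAC *if, in every environment, it stops with a wrong decision with probability at most $\delta$. It has* sample complexity *at most $n$ in an environment if, with probability at least $1-\delta$, it returns $f(\boldsymbol\mu)$ within $n$ samples.*

A function is *independent of parameter $i$* on a set if it agrees on any two points of the set that differ only in coordinate $i$. Let $B(\boldsymbol\mu,r)$ be the open $l_\infty$ ball in the cube, and let

$$Q(\boldsymbol\mu,\mathbf r):=\{\mathbf x\in[0,1]^N \mid \forall i,\ |x_i-\mu_i|<r_i\}.$$

A radius larger than 1 constrains nothing, so we take $r_i\in(0,1]\cup\{\infty\}$.

**Definition 2.** *The radii $\mathbf r$ satisfy*

- **(F)** *if $f$ is independent of each $i$ on $B(\boldsymbol\mu,r_i)$;*
- **(D)** *if the indicator $[f(\cdot)=f(\boldsymbol\mu)]$ is independent of each $i$ on $B(\boldsymbol\mu,r_i)$;*
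- **(B)** *if $f$ is constant on $Q(\boldsymbol\mu,\mathbf r)$.*

*We write $H:=\sum_i r_i^{-2}$ and $\Lambda:=\min_i r_i$.*

**Property 1.** *(F) implies (D), and (D) implies (B).*

See Appendix A.1. Since $f$ is not constant, each hypothesis forces $H\geqslant1$.

Theorem 1 of Urvoy et al. (2013) assumes (F). Without a horizon and with horizon $T$, it gives respectively

$$\sum_i\mathcal O\left(\frac{\log(N/(\delta r_i))}{r_i^2}\right)\qquad\text{and}\qquad\mathcal O\left(H\log\frac{NT}{\delta}\right).\tag{1}$$

The hypotheses can be far apart. Let $f(\mathbf x)$ be "accept" when $x_1>1/2$, and the list of bits $[x_i>1/2]$ otherwise. If all means equal $1/2+\epsilon$, then (F) forces $H\geqslant N/\epsilon^2$, whereas (D) holds with $H=1/\epsilon^2$.

None of our algorithms is given the radii, so each bound holds for the best admissible choice.

## 3. The BALLOT Algorithm

Our algorithm, **BALLOT** (*Box ALlocation by LOTtery*), takes a cost limit $h$ and a number of rounds $R$.

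A *candidate* is a pair $a=(\mathbf c,\mathbf s)$ such that:

- each $s_i$ lies in $\{1,\frac12,\frac14,\dots\}\cup\{\infty\}$, and $\sum_i s_i^{-2}\leqslant h$;
- each $c_i\in[0,1]$ is a multiple of $s_i/2$, with $c_i=0$ when $s_i=\infty$;
- $f$ is constant on $Q(\mathbf c,\mathbf s)$.

We call this constant value the decision of $a$. There are finitely many candidates.

If $a$ and $a'$ have different decisions, their boxes are disjoint. Hence some coordinate $i$ satisfies

$$|c_i-c_i'|\geqslant s_i+s_i'.\tag{2}$$

Fix one such coordinate for each unordered pair. Given an estimate $\hat{\boldsymbol\mu}$, the candidate whose center is closer to $\hat\mu_i$ on this coordinate *beats* the other, with ties broken by a fixed order. Set $A(a,a')=1$ if $a$ beats $a'$ and $A(a,a')=-1$ if $a'$ beats $a$. Set $A(a,a')=0$ if their decisions agree.

The matrix $A$ is skew-symmetric, so it defines a zero-sum game of value 0. There is therefore a distribution $q$, a maximal lottery, with

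$$\sum_a q(a)A(a,a')\geqslant0\quad\text{for every candidate }a'.\tag{3}$$

To define the estimate, let $m:=\max\{1,\lfloor hR/N\rfloor\}$. Cut the successive samples of each parameter into batches of sizes $m,2m,4m,\dots$. Then $\hat\mu_i$ is the mean of the last completed batch, or $1/2$ if there is none.

**Algorithm 1** BALLOT$(h,R)$

1. If there is no candidate, return any decision.
2. If $hR\geqslant N$, sample each parameter $m$ times (the *pilot*).
3. Repeat $R$ times:
   - compute $A$ from the current $\hat{\boldsymbol\mu}$, and a lottery $q$ satisfying (3);
   - draw a candidate $(\mathbf c,\mathbf s)$ from $q$;
   - sample each parameter $i$ another $s_i^{-2}$ times.
4. Return the most frequent decision among the $R$ drawn candidates.

The algorithm uses at most $2hR$ samples. By (3), a wrong draw is at least as likely to beat the true certificate as to lose to it. Such a victory requires a poor estimate on a coordinate that the round then samples, so it cannot recur often.

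**Theorem 1.** *Given a horizon $T$, set $R=\lceil256(\sqrt N+\log(2/\delta))\rceil$ and $h=T/(2R)$. BALLOT uses at most $T$ samples. Under (B), it returns $f(\boldsymbol\mu)$ with probability at least $1-\delta$ whenever*

$$T\geqslant32RH=\mathcal O\left(H\left(\sqrt N+\log\frac1\delta\right)\right).$$

Appendix A.2 contains the proof. For comparison, uniform exploration needs $\mathcal O(N\Lambda^{-2}\log(N/\delta))$ samples, which can be of order $NH\log(N/\delta)$.

### 3.1. PAC termination

Theorem 1 does not tell the learner whether its horizon was long enough. To certify a decision $d$, we apply sensitivity analysis to the indicator $[f=d]$. The following routine is SAVAGE on a doubling schedule.

**CHECK**$(g,\delta)$ starts from $\mathcal H=[0,1]^N$. In round $t=1,2,\dots$, let $\mathcal W$ be the set of parameters of which $g$ is not independent on $\mathcal H$.

- If $\mathcal W$ is empty, return the value of $g$ on $\mathcal H$ (any value if $\mathcal H$ is empty).
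- Otherwise, take $\lceil2\cdot4^t\log(2Nt(t+1)/\delta)\rceil$ fresh samples of each $i\in\mathcal W$, with mean $\bar x_i$. Intersect $\mathcal H$ with the sets $\{|x_i-\bar x_i|<2^{-t-1}\}$.

**Algorithm 2** BALLOT with verification

For $k=1,2,\dots$, set $\delta_k=\delta/(8k^2)$ and $\ell_k=\log(2N/\delta_k)$, and do the following.

1. Run CHECK$(f,\delta_k)$ for at most $2^k$ samples. If it finishes, return its value.
2. For $R=\lceil256\ell_k\rceil$ and for $R=\lceil256(\sqrt N+\ell_k)\rceil$:
   - let $d:=$ BALLOT$(2^k/R,R)$;
   - run CHECK$([f=d],\delta_k)$ for at most $2^k$ samples, and return $d$ if it finishes with value 1.

Every call uses fresh samples.

**Theorem 2.** *Algorithm 2 is $(0,\delta)$-PAC for every $f$. Under (D), its sample complexity is*

$$\mathcal O\left(H\log\frac1\delta+H\log\log(16H)+G\right),\qquad G:=\min\left\{\sqrt N\,H,\ \frac{N\log(2N)}{\Lambda^2}\right\}.$$

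*If the radii satisfy (F), then $G$ may be replaced by $H\log(2N)$.*

The proof is in Appendix A.3.

The last statement implies both bounds in (1). For the first, convexity gives $H\log H\leqslant\sum_i r_i^{-2}\log(Nr_i^{-2})$. For the second, we interrupt the algorithm at time $T$. Only the case $H\leqslant T$ then matters, so $\log T$ improves to $\log\log T$.

The main gain comes from (D). In the example of Section 2, the first bound in (1) is of order $N\epsilon^{-2}\log(N/(\delta\epsilon))$. Theorem 2 gives $\epsilon^{-2}(\sqrt N+\log(1/\delta)+\log\log(16/\epsilon))$.

### 3.2. Online decisions

In the online protocol of Urvoy et al. (2013), the learner samples one parameter and announces one decision at each step. For utilities in $[0,1]$, the regret is at most the number of wrong announcements. Their bound is $\mathcal O(H\log(NT))$ under (F).

Set $R=\lceil256\sqrt N\rceil$. In stage $k=0,1,\dots$, run BALLOT$(2^k,R)$, padded to exactly $2^{k+1}R$ steps. During the stage, announce the output of the previous one (anything in stage 0).

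**Theorem 3.** *Under (B), the expected number of wrong announcements over an infinite horizon is $\mathcal O(\sqrt N\,H)$.*

See Appendix A.4.

## 4. Application to K-armed Dueling Bandits

A $K\times K$ preference matrix has $N=K(K-1)/2$ parameters, so $\sqrt N\leqslant K$. Arm $i$ wins its duel with $j$ when $\mu_{i,j}>1/2$. We assume that all gaps $\Delta_{i,j}=|\mu_{i,j}-1/2|$ are positive.

### 4.1. Smith bandits

The *Smith set* is the smallest nonempty set of arms that win all their duels against outsiders. Whether it equals a given set $S$ depends only on the outcomes of the duels involving $S$. So (D) holds with $r_{i,j}=\Delta_{i,j}$ for these duels and $r_{i,j}=\infty$ for the others. Theorem 2 gives the sample complexity

$$\mathcal O\big(H(K+\log(1/\delta)+\log\log(16H))\big),\qquad H=\sum_{i<j:\ \{i,j\}\cap S\neq\varnothing}\Delta_{i,j}^{-2}.$$

For example, let arm 1 win against arm 2 by $\epsilon\leqslant1/K$, and against every other arm by $1/4$. Let all remaining gaps be $\epsilon$. Then $S=\{1\}$ and $H=\mathcal O(\epsilon^{-2})$.

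By contrast, (F) forces $H=\Omega(K^2\epsilon^{-2})$. Indeed, take distinct $i,j\geqslant3$. Any ball of radius larger than $\epsilon$ contains a matrix whose Smith set is the cycle $\{1,2,i\}$, and reversing the duel $(i,j)$ changes that set.

Dedicated algorithms are sharper when the Smith set is a single arm (Maiti et al., 2024; Saad et al., 2026). The bound above needs no such promise.

### 4.2. Copeland bandits

Suppose that the Copeland winner is unique and loses $L$ duels. Let $E$ consist of its victories and of the $L+1$ clearest defeats of each rival. The outcomes in $E$ determine the winner, so (B) holds with $H=\sum_{\{i,j\}\in E}\Delta_{i,j}^{-2}$.

Theorem 3 then gives $\mathcal O(KH)$ wrong announcements in expectation. The sum has at most $K(L+2)$ terms, and the other duels may be arbitrarily close to ties.

## 5. Lower Bounds

The following bounds hold for Bernoulli samples, even if the learner knows an upper bound $\bar H$ on $H$.

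**Theorem 4.** *Let $N$ exceed a universal constant and let $\bar H\geqslant48N$. For each statement below, there is a decision function for which every algorithm satisfies it.*

1. *Some environment with (B) and $H\leqslant\bar H$ requires $\Omega(\bar H(\sqrt N+\log(1/\delta)))$ samples.*
2. *Some environment with (D) and $H\leqslant\bar H$ requires $\Omega(\bar H(\sqrt{N/\log N}+\log(1/\delta)))$ samples.*
3. *Some environment with (B) and $H\leqslant\bar H$ causes $\Omega(\sqrt N\,\bar H)$ wrong announcements in expectation.*

Theorems 1 and 3 are therefore optimal up to constants. The term $\sqrt NH$ in Theorem 2 is optimal up to a factor $\sqrt{\log N}$. Moreover, (D) cannot be weakened to (B) in Theorem 2.

**Property 2.** *For $f(\mathbf x)=[\max_i x_i>1/2]$, every $(0,\delta)$-PAC algorithm has sample complexity $\Omega(N\log(1/\delta))$ in some environment satisfying (B) with $H=16$.*

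Both proofs are in Appendix A.5.

## 6. Conclusion

A generic algorithm can find the decision from any cheap certificate, at an optimal cost of $\sqrt N+\log(1/\delta)$ times the price of that certificate. Sensitivity analysis is needed only to stop, and only for the correct decision.

Two questions remain. We have not closed the $\sqrt{\log N}$ gap under (D). Also, our results count samples only: BALLOT may enumerate exponentially many boxes, and we do not know when its lottery can be computed efficiently.

## A. Proofs

### A.1. Proof of Property 1

The first implication is immediate. Assume (D) and take $\mathbf x\in Q(\boldsymbol\mu,\mathbf r)$. If $i$ maximizes $|x_i-\mu_i|$, then $\mathbf x\in B(\boldsymbol\mu,r_i)$. Replacing $x_i$ by $\mu_i$ keeps the point in this ball and in the box, so the indicator does not change. After at most $N$ replacements we reach $\boldsymbol\mu$. Hence $f(\mathbf x)=f(\boldsymbol\mu)$. □

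### A.2. Proof of Theorem 1

Define

$$\Psi:=\sum_{i:\ r_i<\infty}\frac1{\exp(mr_i^2/512)-1}.$$

Theorem 1 follows directly from the last statement of this lemma.

**Lemma 1.** *Assume (B) and $h\geqslant16H$. The error probability of BALLOT$(h,R)$ is at most*

$$2\min\{\Psi,\ e^{3\Psi-R/128}\}.$$

*In particular, it is at most $2e^{-R/256}$ when $R\geqslant256\sqrt N$.*

*Proof.*

**1 - The true candidate.** For finite $r_i$, let $s_i^*$ be the power of two in $(r_i/4,r_i/2]$. Let $c_i^*$ be a multiple of $s_i^*/2$ nearest to $\mu_i$, so that $|c_i^*-\mu_i|\leqslant s_i^*/4$. For infinite $r_i$, set $s_i^*=\infty$ and $c_i^*=0$.

Then $Q(\mathbf c^*,\mathbf s^*)\subseteq Q(\boldsymbol\mu,\mathbf r)$ and $\sum_i(s_i^*)^{-2}\leqslant16H$. Thus $a^*=(\mathbf c^*,\mathbf s^*)$ is a candidate with the correct decision.

Suppose that a candidate $(\mathbf c,\mathbf s)$ beats $a^*$ on coordinate $i$. By (2), both widths are finite and $|\hat\mu_i-c_i^*|\geqslant(s_i+s_i^*)/2$. Therefore

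$$|\hat\mu_i-\mu_i|\geqslant\frac{s_i}2+\frac{s_i^*}4.\tag{4}$$

Call a round an *upset* if the drawn candidate beats $a^*$, and let $U$ be the number of upsets.

**2 - Counting the upsets.** We may suppose that an infinite stream of samples is drawn in advance for each parameter. For finite $r_i$ and $j\geqslant0$, let $e_{i,j}$ be the absolute error of the mean of batch $j$, which has size $2^jm$. Put

$$Y_{i,j}=2^jm\,e_{i,j}^2,\qquad\theta_{i,j}=2^jm(s_i^*)^2/16.$$

The $Y_{i,j}$ are independent.

Charge an upset to $(i,j)$ if it occurs on coordinate $i$ while batch $j$ is the last completed one. By (4), this requires $Y_{i,j}\geqslant\theta_{i,j}$. Also by (4), the round adds $s_i^{-2}\geqslant1/(4e_{i,j}^2)$ samples of parameter $i$.

If $u$ upsets are charged to $(i,j)$, the first $u-1$ of them do not complete batch $j+1$. Hence $u-1\leqslant4e_{i,j}^2\cdot2^{j+1}m$, and

$$u\leqslant Z_{i,j}:=(1+8Y_{i,j})\,[Y_{i,j}\geqslant\theta_{i,j}].$$

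An upset can be left uncharged only when there is no pilot. In that case $m=1$, and each coordinate has at most one such upset, since it completes batch 0. Each finite radius then contributes at least 1 to $\Psi$. So in all cases

$$U\leqslant\Psi+\sum_{i,j}Z_{i,j}.$$

Write $Y_{i,j}=\xi^2$, where $\xi$ is the normalized centered sum of the batch. Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi}\leqslant e^{\lambda^2/8}$. With an independent standard normal variable $\gamma$,

$$\mathbb Ee^{Y_{i,j}}=\mathbb Ee^{\sqrt2\gamma\xi}\leqslant\mathbb Ee^{\gamma^2/4}=\sqrt2.$$

Since $e^{Z_{i,j}/16}\leqslant1+e^{1/16}e^{Y_{i,j}-\theta_{i,j}/2}$, we get $\mathbb Ee^{Z_{i,j}/16}\leqslant1+2e^{-\theta_{i,j}/2}$.

Moreover $\theta_{i,j}/2\geqslant2^jmr_i^2/512$, and $\sum_{j\geqslant0}e^{-2^jx}\leqslant1/(e^x-1)$. Thus $\sum_{i,j}e^{-\theta_{i,j}/2}\leqslant\Psi$, and independence yields

$$\mathbb Ee^{U/16}\leqslant e^{3\Psi}.\tag{5}$$

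**3 - Counting the wrong draws.** Let $a_t$ and $A_t$ be the candidate and the matrix of round $t$. Let $W$ be the number of draws with a wrong decision. By (3), each factor of

$$M:=\prod_{t=1}^R\left(1-\tfrac12A_t(a_t,a^*)\right)=(3/2)^{W}\,3^{-U}$$

has conditional mean at most 1, so $\mathbb EM\leqslant1$.

An error requires $W\geqslant R/2$. If in addition $U<R/8$, then $M\geqslant(3/2)^{R/2}3^{-R/8}\geqslant e^{R/16}$. By Markov's inequality and (5),

$$\mathbb P[\text{error}]\leqslant e^{3\Psi-R/128}+e^{-R/16}\leqslant2e^{3\Psi-R/128}.$$

Since $m\geqslant hR/(2N)$, we have $\Psi\leqslant512H/m\leqslant64N/R$. For $R\geqslant256\sqrt N$ this gives $3\Psi\leqslant R/256$, which proves the last statement.

**4 - The bound $2\Psi$.** Without a pilot, $\Psi\geqslant1$ and there is nothing to prove. Suppose there is a pilot. Except with probability $\sqrt2\sum_{i,j}e^{-\theta_{i,j}}\leqslant2\Psi$, every $Y_{i,j}$ is below $\theta_{i,j}$. By (4), no candidate then ever beats $a^*$. By (3), the lottery gives no mass to wrong decisions. □

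### A.3. Proof of Theorem 2

The next lemma follows the elimination argument of Urvoy et al. (2013).

**Lemma 2.** *For each call CHECK$(g,\delta)$, there is an event of probability at least $1-\delta$ on which it can only return $g(\boldsymbol\mu)$. If $g$ is independent of each $i$ on $B(\boldsymbol\mu,r_i)$, then on this event it finishes within $\mathcal O(H\log(N/\delta)+H\log\log(16H))$ samples.*

*Proof.* By Hoeffding's inequality, a given interval of round $t$ misses its mean with probability at most $\delta/(Nt(t+1))$. So, with probability at least $1-\delta$, the box $\mathcal H$ always contains $\boldsymbol\mu$. A function independent of all parameters on a box is constant there, which gives correctness.

Let $i\in\mathcal W$ in a round $t$ with $2^{-t}\leqslant r_i$. After the round, take two points of $\mathcal H$ that differ only in coordinate $i$. Replace their coordinates outside $\mathcal W$ by those of $\boldsymbol\mu$, one at a time. The points stay in $\mathcal H$ and keep their values under $g$. They now lie in $B(\boldsymbol\mu,2^{-t})$, so these values are equal.

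Thus $i$ is never sampled again. A parameter with $r_i=\infty$ is never sampled at all. Summing the geometric round lengths, and using $r_i^{-2}\leqslant H$ inside the logarithms, gives the bound. □

**1 - Correctness.** Stage $k$ makes at most three calls to CHECK. The events of Lemma 2 hold for all calls with probability at least $1-3\sum_k\delta_k\geqslant1-3\delta/4$. Any returned decision is then correct.

**2 - Sample complexity.** Let $C$ be a large universal constant, and let $k$ be the first index with

$$2^k\geqslant C(H\ell_k+G).\tag{6}$$

Then $\log\log(16H)\leqslant\log k\leqslant\ell_k$. By (D) and Lemma 2, a check of the correct decision at stage $k$ finishes within its $2^k$ samples. It remains to see that this decision is proposed. Hypothesis (B) holds by Property 1, and there are two cases.

- If $G=\sqrt NH$, consider the larger value of $R$. We have $2^k/R\geqslant16H$, so Lemma 1 bounds the error by $2e^{-\ell_k}\leqslant\delta_k$.
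- If $G=N\Lambda^{-2}\log(2N)$, consider the smaller value. Again $2^k/R\geqslant16H$. Moreover $m\geqslant2^k/(2N)\geqslant512\Lambda^{-2}\log(2N)$, so $\Psi\leqslant1$. The error is at most $2e^{3-2\ell_k}\leqslant\delta_k$.

Since $\delta_k\leqslant\delta/8$, the algorithm returns $f(\boldsymbol\mu)$ by stage $k$ with probability at least $1-\delta$. Under (F), step 1 already finishes once $2^k\geqslant CH\ell_k$, so the same conclusion holds with $G=H\log(2N)$.

Stage $j$ uses at most $7\cdot2^j$ samples, so the total is $\mathcal O(2^k)$. In all cases $H\log(2N)=\mathcal O(G)$. Hence (6) holds as soon as $2^k\geqslant\alpha+\beta\log k$, for some $\alpha\geqslant\beta\geqslant16$ with

$$\alpha=\mathcal O(H\log(1/\delta)+G),\qquad\beta=\mathcal O(H).$$

It follows that $2^k=\mathcal O(\alpha+\beta\log\log\alpha)$. We conclude with $\log\log\alpha\leqslant\log\log\beta+\alpha/\beta$. □

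### A.4. Proof of Theorem 3

Let $k_0$ be the first index with $2^{k_0}\geqslant16H$. Stages $0,\dots,k_0$ last $\mathcal O(HR)$ steps in total.

For $k\geqslant k_0$, put $h=2^k$ and let $p_k$ be the error probability of stage $k$. From $e^x-1\geqslant x^4/24$ and $m\geqslant128h/\sqrt N$, we get

$$\Psi\leqslant24(512H/m)^4\leqslant24\big(4\sqrt NH/h\big)^4.$$

Lemma 1 gives both $p_k\leqslant2\Psi$ and $p_k\leqslant2e^{-\sqrt N}$. Taking the geometric mean of the two bounds,

$$p_k=\mathcal O\big(Ne^{-\sqrt N/2}H^2/h^2\big)=\mathcal O(H^2/4^k).$$

The output of stage $k$ is announced $2^{k+2}R$ times. Finally, $\sum_{k\geqslant k_0}2^{k+2}R\,p_k=\mathcal O(HR)$. □

### A.5. Proofs of Theorem 4 and Property 2

The *bit* of parameter $i$ is $[x_i>1/2]$. Our hard environments have means $1/2\pm r$ with $r\leqslant1/4$, and unused parameters are fixed. The Kullback–Leibler divergence between the two Bernoulli laws is at most $(2r)^2/(3/16)\leqslant22r^2$.

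Suppose that an algorithm has sample complexity at most $T$ in all the hard environments under consideration. We interrupt it at time $T$.

**1 - The confidence term.** We use the Bretagnolle–Huber inequality $P(E)+P'(E^c)\geqslant\frac12e^{-\mathrm{KL}(P,P')}$. The divergence between two runs is the sum of the per-parameter divergences, weighted by the expected numbers of samples (Lattimore & Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).

Let $f$ be the list of all bits and let $r=\sqrt{N/\bar H}$. Then (F) holds with $H=\bar H$. In any fixed environment, some parameter gets at most $T/N$ samples in expectation. Flipping its bit changes the decision, so

$$22r^2\,T/N\geqslant\log(1/(4\delta)).\tag{7}$$

Hence $T=\Omega(\bar H\log(1/\delta))$.

For Property 2, start from the environment with all means $1/4$, where a PAC algorithm returns 1 with probability at most $\delta$. Raise to $3/4$ the parameter with the fewest expected samples. The new environment satisfies (B) with one radius equal to $1/4$ and the others infinite. Inequality (7) holds with $r=1/4$, which proves the property.

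**2 - Two decision functions.** Both use $J$ groups, each with $n$ bits called *flags*. We take $r=\sqrt{3n/\bar H}\leqslant1/4$.

*For (B)*, let $J=n=\lfloor\sqrt N\rfloor$. The decision is $w$ if group $w$ is the only group whose flags are all 1, and a dummy value if there is no such $w$. The flags of $w$ and one zero in each other group form a certificate. So (B) holds with $H\leqslant2n/r^2\leqslant\bar H$.

*For (D)*, we add pointers to these zeros, in the manner of Göös et al. (2015) and Ambainis et al. (2016). We hide the pointers by coset coding (Ozarow & Wyner, 1984).

Let $n=2^b$ be the largest power of two with $n^2/b\leqslant4N$, and let $J=\lfloor n/(8b)\rfloor$. Then $2Jn\leqslant N$ and $J=\Theta(\sqrt{N/\log N})$. Each group also receives a *key* of $n$ bits.

Choose a binary $Jb\times n$ matrix $\Gamma$ such that every nonempty sum of rows, modulo 2, has weight larger than $n/4$. One exists, because a random matrix fails with probability at most $2^{n/8}e^{-n/8}<1$. The rows of $\Gamma$, together with any $n/4$ unit vectors, are linearly independent. So any $n/4$ bits of a uniform key $\kappa$ remain uniform conditionally on $\Gamma\kappa$. We read $\Gamma\kappa$ as a list of $J$ positions in $\{1,\dots,n\}$.

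The decision is $(w,\kappa)$ if:

- all flags of group $w$ are 1 and its key is $\kappa$;
- in each group $j\neq w$, the flag at position $(\Gamma\kappa)_j$ is 0.

These conditions are mutually exclusive for distinct pairs $(w,\kappa)$. The decision is a dummy value when none holds. The indicator of $(w,\kappa)$ depends on at most $3n$ bits, so (D) holds with $H\leqslant3n/r^2=\bar H$.

**3 - Hard environments.** Draw a list of positions $\mathbf z$ uniformly. Under the reference law $\mathbb P_0$, each group $j$ has a single zero flag, at $z_j$. The keys, if any, are uniform and independent of each other and of $\mathbf z$.

The law $\mathbb P_w$ differs in two ways. The flag $z_w$ of group $w$ is set to 1, and the key of $w$ is uniform subject to $\Gamma\kappa=\mathbf z$. Under $\mathbb P_w$, a correct output names group $w$.

**4 - From samples to exact queries.** Let $\epsilon=1/256$ and $t=\lfloor\epsilon^2/r^2\rfloor$. By Pinsker's inequality, the two possible laws of the first $t$ samples of a parameter are at total variation distance $\eta\leqslant4\epsilon$. They thus share a mixture component of weight $1-\eta$. We can therefore generate these samples while reading the bit only with probability $\eta$.

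If the algorithm asks for more than $t$ samples of a parameter, we read its bit. This simulates the algorithm exactly. On every input, the expected number of bits read is at most

$$V:=8\epsilon Jn+Tr^2/\epsilon^2.$$

**5 - The query bound.** Call a group $j$ *exposed* if the simulation reads its flag $z_j$ or more than $n/4$ bits of its key. Under $\mathbb P_0$, we count the exposed groups in expectation.

- Each of the first $n/2$ flags read in a group is the zero with conditional probability at most $2/n$. These reads expose at most $2V/n$ groups.
- At most $2V/n$ groups have more than $n/2$ flags read.
- At most $4V/n$ groups have more than $n/4$ key bits read.

The total is at most $8V/n$.

Given $\mathbf z$ and the random choices of the simulation, any transcript that leaves $w$ unexposed has the same probability under $\mathbb P_0$ and $\mathbb P_w$. Hence

$$\mathbb P_w[\text{names }w]\leqslant\mathbb P_0[\text{names }w]+\mathbb P_0[w\text{ is exposed}].$$

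Averaging over $w$ gives

$$\frac34\leqslant\frac1J+\frac{8V}{Jn}=\frac1J+\frac14+\frac{8Tr^2}{\epsilon^2Jn}.$$

For $J\geqslant4$, this yields $T=\Omega(Jn/r^2)=\Omega(J\bar H)$. Taking the harder of this construction and that of step 1 proves statements 1 and 2.

For statement 3, suppose that an online learner makes at most $M$ wrong announcements in expectation in each hard environment for (B), with $M$ a positive integer. Run it for $4M$ steps and return one of its announcements uniformly at random. The result is correct with probability at least $3/4$, which is all that step 5 requires. Hence $M=\Omega(\sqrt N\,\bar H)$. □
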